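# Proximal Learning for Individualized Treatment Regimes with the Best Guaranteed Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal learning uses two proxies of an unmeasured confounder to estimate an individualized treatment regime (ITR). The excess risk bound of Qi, Miao and Zhang (2021) starts with an irreducible error, which Shen and Cui (2023) reduced by enlarging the class of regimes with identified values. We determine how far this error can be reduced under the same causal assumptions. We characterize the largest value that can be guaranteed by a regime using all observed covariates, and attain it asymptotically by a linear program of polynomial size. The learner retains the original bound. Its limiting value is never below the Shen–Cui optimum, and it can remove an irreducible error arbitrarily close to one for outcomes in $[-1,1]$. A matching lower bound shows that no procedure valid throughout the model can certify a larger value. We obtain the sharp constant for regret in the same way.

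## 1 Introduction

An ITR assigns treatments according to individual characteristics. When all confounders are measured, it can be learned by regression or weighted classification (Qian and Murphy, 2011; Zhao et al., 2012). When some are missing, proximal causal inference replaces them by an outcome proxy $W$ and a treatment proxy $Z$, used through two bridge functions (Miao et al., 2018; Cui et al., 2024).

Qi, Miao and Zhang (2021), hereafter QMZ, brought this idea to ITR learning. With $L$ denoting the other covariates, they identified the values of regimes based on $(L,Z)$ or on $(L,W)$. Their Theorem 5.1 bounds the excess risk of a doubly robust learner based on $L$, and its leading term does not decrease with the sample size. Shen and Cui (2023) reduced this term by letting $L$ select which proxy to use. They left open whether their regime is the best available in the model. To our knowledge, theirs is the largest value previously guaranteed under these assumptions. Schott (2026) identifies joint interventional laws involving both proxies by assuming additional, extended bridge functions. Liu and Ghassami (2026) base policies on conservative bounds under invertibility conditions on the measurement mechanism.

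We start from the observation that a regime can be provably better than all Shen–Cui regimes even when the standard formulas do not give its value. This paper makes three contributions. First, we characterize the best guaranteed value $\Gamma$ over all regimes based on $(L,W,Z)$. Second, we construct a learner that attains $\Gamma$ asymptotically and, with high probability, is no worse than the estimator of QMZ. Third, we prove that $\Gamma$ cannot be improved as a guarantee, even when all four completeness conditions of QMZ hold.

Several ingredients are borrowed. Linear programming over latent types goes back to Balke and Pearl (1997). Worst-case policy learning appears in Kallus and Zhou (2018), with protection of a baseline, and in Pu and Zhang (2021). Kallus et al. (2021) study latent bridge equations without completeness. Our lower bound is related to the untestability of completeness (Canay et al., 2013) and to limits on uniform inference in inverse problems (Graham and Rotnitzky, 2026).

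Section 2 reviews the model. Section 3 characterizes $\Gamma$, Section 4 describes the learner, and Section 5 gives the upper and lower bounds. Section 6 concludes. Examples and proofs are in the Supplementary Material.

## 2 Optimal ITR over Identified Classes

### 2.1 Basic Assumptions

We observe $O=(X,A,Y)$, where $X=(L,W,Z)$ and $A\in\{-1,1\}$. Write $I_a=\mathbb I(A=a)$. After a coordinatewise increasing transformation, $X$ lies in $[0,1]^p$. No density or smoothness is assumed. The confounder $U$ takes values in a standard Borel space. A *model* $M$ is a joint law of $(U,X,A,Y(1),Y(-1))$.

An ITR is a measurable function $\pi(X)\in[0,1]$, the probability of assigning treatment $1$. Deterministic regimes $d$ are special cases. With $\pi_1=\pi$ and $\pi_{-1}=1-\pi$, put
$$
V_M(\pi)=\mathbb E_M\sum_a\pi_a(X)Y(a),\qquad 
V_M^*=\mathbb E_M\max_a\mathbb E_M\{Y(a)\mid U,L\}.
$$
Thus $V_M^*$ is the value of the oracle $d^*(L,U)$ used as the benchmark by QMZ. We omit $M$ for the true model, whose observed law is $P$.

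Say that $G$ is *complete for* $G'$ if, conditionally on $(A,L)=(a,l)$, every integrable $g(G')$ with $\mathbb E\{g(G')\mid G\}=0$ vanishes almost surely, for both $a$ and almost every $l$.

**Assumption 1.** $Y=Y(A)$ and, for each $a$, $\Pr(A=a\mid U,L)>0$ and $(Z,A)\perp (Y(a),W)\mid (U,L)$.

**Assumption 2.** Both $Z$ and $W$ are complete for $U$, and each is complete for the other.

**Assumption 3.** $|Y(a)|\le1$, and there are functions $h_a(W,L)$ and $q_a(Z,L)$, bounded by a constant $B\ge1$, such that
$$
\mathbb E\{I_a(Y-h_a)\mid Z,L\}=0,\qquad \mathbb E(I_aq_a\mid W,L)=1 .
$$

These are Assumptions 1–10 of QMZ, with the outcome rescaled and the exclusion restrictions built into the notation. They make the bridges unique and imply the latent equations
$$
\mathbb E\{Y(a)-h_a\mid U,L\}=0,\qquad \mathbb E(I_aq_a-1\mid U,L)=0. \tag{1}
$$
Indeed, apply completeness of $Z$ to the first left side, and completeness of $W$ to the second divided by $\Pr(A=a\mid U,L)$ (Miao et al., 2018; Cui et al., 2024).

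### 2.2 Existing Guarantees

Let $d_3^*$ be the best regime based on $L$. Suppose the bridge estimates are bounded and have $L_2$ errors $O(n^{-\alpha})$ and $O(n^{-\beta})$. For a decision class with entropy index $v$ and a penalty $r\le 1$, Theorem 5.1 of QMZ gives, with probability at least $1-e^{-x}$,
$$
\begin{aligned}
V^*-V(\hat d_3^{DR})\lesssim{}& \{V^*-V(d_3^*)\}+\mathbb A(r)+\sqrt{v/(rn)}\\
&+\max(1,x)\,r^{-1/2}\big\{n^{-\alpha-\beta}+\sqrt v\,n^{-1/2-\min(\alpha,\beta)}\big\},
\end{aligned}\tag{2}
$$
where $\mathbb A(r)$ is an approximation error.

A Shen–Cui regime follows a rule based on $(L,Z)$ for some values of $L$, and a rule based on $(L,W)$ for the others. The best such regime, $d_{SC}^*$, is at least as good as every regime in the classes of QMZ.

## 3 Optimal ITR Using All Observed Covariates

### 3.1 Guaranteed Value via Compatible Models

Let $\mathcal M$ be the set of models with observed law $P$ that satisfy Assumption 1, $|Y(a)|\le1$, and (1) with the true bridge functions. We call them *compatible*. They need not satisfy completeness. For $\theta\in\{0,1\}$ define
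$$
\ell_\theta(M,\pi)=\theta V_M^*-V_M(\pi),\qquad 
\rho_\theta=\inf_\pi\sup_{M\in\mathcal M}\ell_\theta(M,\pi),\qquad \Gamma=-\rho_0 .
$$
Then $\Gamma$ is the best guaranteed value and $\rho_1$ is the minimax regret against the oracle. Both depend only on $P$. Leaving completeness out of $\mathcal M$ may seem wasteful, but Theorem 5.2 shows that it costs nothing in what can be certified.

### 3.2 Guaranteed Value via Observable Scores

Put $H_a=h_a(W,L)$ and $Q=q_A(Z,L)$, and let $P^+$ be the law of $O^+=(O,H_1,H_{-1},Q)$. Group the variables as
$$
R=(W,Y(1),Y(-1),H_1,H_{-1}),\qquad S=(Z,A,Q).
$$
Let $\mathcal R$ and $\mathcal S$ be the corresponding compact product spaces, in which $H_1,H_{-1},Q$ are free coordinates in $[-B,B]$.

A *type* $\tau=(l,\mu,\nu)$ consists of a covariate value and probability measures on $\mathcal R$ and $\mathcal S$. It generates data by setting $L=l$, drawing $R\sim\mu$ and $S\sim\nu$ independently, and setting $Y=Y(A)$. Write $\mathbb E_\tau$ and $V_\tau$ for the resulting expectation and value. The *imbalance* of a type is
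$$
b(\tau)=\sum_a\big|\mathbb E_\tau\{Y(a)-H_a\}\big|+\sum_a\big|\mathbb E_\tau(I_aQ-1)\big| .
$$

Call a continuous function $\psi(O^+)$ a *valid score* if there is a continuous ITR $\pi$ such that $\mathbb E_\tau\psi\le V_\tau(\pi)$ whenever $b(\tau)=0$ and both $\mu$ and $\nu$ have at most three atoms. Validity involves only nine-point distributions and does not depend on $P$.

**Theorem 3.1.** Under Assumptions 1–3:

(a) $\rho_\theta=\min_\pi\max_{M\in\mathcal M}\ell_\theta(M,\pi)=\max_{M\in\mathcal M}\min_\pi\ell_\theta(M,\pi)$, with all extrema attained.

(b) $\Gamma=\sup\{\mathbb E\psi(O^+):\psi\text{ is a valid score}\}$.

(c) $\Gamma\ge V(d_{SC}^*)$. Equality holds if and only if $d_{SC}^*$ is optimal among all ITRs in some compatible model.

The following explicit family of scores helps to explain the gain.

**Proposition 3.1.** Let $\pi$ be an ITR and let $g_a(Z,L)$, $f_a(W,L)$ and $f_a'(W,L)$ be bounded functions. Put $s_a=g_a+f_a+f_a'Q$ and
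$$
\psi=\pi_AY+\sum_a\Big[I_{-a}g_aH_a+I_aY\{(f_a+f_a')Q-f_a\}-I_{-a}|\pi_a-s_a|\Big]. \tag{3}
$$
Then $V_M(\pi)\ge\mathbb E\psi$ for every $M\in\mathcal M$. Equality holds if $\pi_a=s_a$ almost surely on $\{A=-a\}$ for both $a$.

Every Shen–Cui regime has the form $\pi_a=g_a+f_a$, so its value is constant on $\mathcal M$. The term $f_a'Q$ uses the treatment bridge of one arm to learn about the outcome of the other. For instance, suppose $Z$ is binary and the two values of each $q_a(\cdot,L)$ are uniformly separated. Then the equality case covers every ITR.

Supplementary Material S1 gives two examples with large gains. In the first, $V^*-V(d_{SC}^*)$ is arbitrarily close to one while $V^*-\Gamma=0$. In the second, the proxies have Gaussian errors and $\Gamma-V(d_{SC}^*)$ is arbitrarily close to one.

## 4 Proximal Policy Learning via Linear Programming

We observe $n$ independent copies of $O$. As in QMZ, the bridges are estimated from separate data, on which we condition.

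**Assumption 4.** An independent sample provides a baseline regime $\tilde d(L)$ and estimates $\tilde h_a,\tilde q_a$ bounded by a known constant $\tilde B$. Enlarge $B$ if necessary so that $\tilde B\le B$, and write
$$
\eta=\sum_a\mathbb E|\tilde h_a-h_a|+\mathbb E|\tilde q_A-q_A|.
$$

In the setting of (2), we can take $\tilde d=\hat d_3^{DR}$, and $\eta=O(n^{-\alpha}+n^{-\beta})$. The learner has two tuning parameters, an integer $k$ and a tolerance $t$.

**Rounding.** Round each real coordinate toward zero to a multiple of $1/k$. For $H_a$ and $Q$, use the grid in $[-\tilde B,\tilde B]$. Let $\hat P_n$ be the empirical law of the rounded vectors $(O,\tilde h_1,\tilde h_{-1},\tilde q_A)$. Their grid has $N=O(k^{p+4})$ points.

**Listing types.** The signs of the two means $\mathbb E_\mu\{Y(a)-H_a\}$ divide the probability simplex on the grid of $\mathcal R$ into four closed polytopes, some possibly empty. List all their vertices. Do the same for $\mathcal S$, using the signs of $\mathbb E_\nu(I_aQ-1)$. Let $\mathcal T_k$ consist of all types formed by a grid value of $L$ and one vertex from each list.

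A vertex is determined by its support, the normalization, and at most two further equations. It therefore has at most three atoms, and $|\mathcal T_k|=O(k^{3p+15})$.

**Optimizing.** For a distribution $\lambda$ on types, let $P_\lambda$ be the induced law of $O^+$, and put
$$
V_\lambda(\pi)=\int V_\tau(\pi)\,d\lambda,\qquad
\ell_\theta(\lambda,\pi)=\theta\int\max_a\mathbb E_\tau Y(a)\,d\lambda-V_\lambda(\pi).
$$
Define
$$
\hat\Lambda=\Big\{\lambda\text{ on }\mathcal T_k:\ \|P_\lambda-\hat P_n\|_1+\int b\,d\lambda\le t\Big\},\qquad
\hat\rho_\theta=\min_\pi\max_{\lambda\in\hat\Lambda}\ell_\theta(\lambda,\pi)+\frac2k, \tag{4}
$$
where $\pi$ ranges over $[0,1]$-valued functions on the grid of $X$. Let $\hat\pi^{(\theta)}$ be a minimizer, applied to rounded covariates. If $\hat\Lambda$ is empty, take any regime and set $\hat\rho_\theta=2$.

The objective is affine in each argument and both feasible sets are polytopes. Dualizing the inner maximum turns (4) into one linear program. With $k=\lceil n^{1/(p+6)}\rceil$ it involves $O(n^3)$ types, for fixed $p$ and $B$.

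**Protecting the baseline.** Let $\hat\Gamma=-\hat\rho_0$, and let $\tilde V$ be the sample mean of $\tilde h_{\tilde d(L)}(W,L)$. The final regime is $\hat\pi=\hat\pi^{(0)}$ if $\hat\Gamma\ge\tilde V+t$, and $\hat\pi=\tilde d$ otherwise.

## 5 Theoretical Results

**Theorem 5.1.** Suppose Assumptions 1–4 hold. There is a function $\omega$, depending only on $P$ and $B$, with $\omega(t)\to0$ as $t\downarrow0$, that has the following property. If $x>0$ and
$$
t\ge \eta+5/k+\sqrt{N/n}+B\sqrt{2x/n}, \tag{5}
$$
then with probability at least $1-3e^{-x}$:

(a) The final regime satisfies
$$
V^*-V(\hat\pi)\le\min\big\{V^*-V(\tilde d),\ \ (V^*-\Gamma)+\omega(t)+3t\big\}. \tag{6}
$$

(b) For $\theta=0,1$, the true loss satisfies
$$
\ell_\theta(\hat\pi^{(\theta)})\le\hat\rho_\theta\le\rho_\theta+\omega(t)+t .
$$

(c) For every score (3) built from Lipschitz functions $\pi,g_a,f_a,f_a'$, we have $V(\hat\pi)\ge\mathbb E\psi-Ct$. Here $C$ depends only on $B$ and on the bounds and Lipschitz constants of these functions.

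With $\tilde d=\hat d_3^{DR}$, the first entry in (6) retains (2), including its product rate. The second entry lowers the irreducible error to $V^*-\Gamma$ and needs no entropy condition.

For $k=\lceil n^{1/(p+6)}\rceil$, condition (5) allows
$$
t\asymp n^{-\alpha}+n^{-\beta}+n^{-1/(p+6)}+\sqrt{x/n}.
$$
In Example 1, part (c) then gives $V^*-V(\hat\pi)=O(t)$, whereas the leading term of (2) equals one. If $\alpha$ and $\beta$ are unknown, take $t=1/\log n$ and $x=\sqrt n$. Then (5) holds for large $n$, and the Borel–Cantelli lemma gives $\liminf_n V(\hat\pi)\ge\Gamma$ almost surely.

Part (b) supplies confidence bounds for the value and the regret of the learned regimes. The next theorem shows that their limits are optimal.

**Theorem 5.2.** Suppose Assumptions 1–3 hold, and let $\theta\in\{0,1\}$.

(a) For every $\delta\in(0,1)$ there is a model $M_\delta$ satisfying Assumptions 1–3 with the same $B$, whose law of $O^+$ is within total variation distance $\delta$ of $P^+$, and in which
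$$
\ell_\theta(M_\delta,\pi)\ge\rho_\theta-2\delta\quad\text{for every ITR }\pi .
$$

(b) Fix $n$, $\gamma\in(0,1)$, and bridge estimates as in Assumption 4 with $\eta<\bar\eta$. Suppose a procedure returns an ITR $\check\pi$ and a number $\check\rho$ such that
$$
\Pr\nolimits_M\{\ell_\theta(M,\check\pi)\le\check\rho\}\ge1-\gamma
$$
in every model satisfying Assumptions 1–3 in which these estimates have error at most $\bar\eta$. Then, in the true model, $\Pr(\check\rho\ge\rho_\theta)\ge1-\gamma$.

Method (4), with $t$ computed from $\bar\eta$, is such a procedure for $\gamma=3e^{-x}$. Hence $\Gamma$ is exactly the largest value, and $\rho_1$ the smallest regret, that can be certified asymptotically. The lower bound applies at every law in the model, even if the supplied estimates equal the true bridges.

## 6 Discussions

The value guaranteed by proximal learning can be raised from $V(d_3^*)$, past $V(d_{SC}^*)$, to $\Gamma$, and no further. In terms of guaranteed value, Theorem 3.1(c) settles when the Shen–Cui regime is best possible.

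The results have limits. The gain is zero at some laws, and the learned regime may be randomized. We give no general rate for $\omega$. The part of the bound that goes beyond the baseline is first order in $\eta$, and the grid is impractical for large $p$. Finally, optimality concerns guarantees that are valid throughout the model. Additional assumptions, such as a quantitative form of completeness, may permit larger values. Optimizing the scores (3) over structured function classes is a natural route to practical implementations.

## Supplementary Material

### S1 Example Illustration

In both examples $L$ is constant, so $d_{SC}^*$ uses only one proxy. Variables are given on their original scales.

**Example 1.** Fix $J\ge2$ and $\epsilon\in(0,1)$. Let $U$ be uniform on $\{1,\dots,2J\}$, and let $\xi=1$ for odd $U$ and $\xi=-1$ for even $U$. Set
$$
Y(a)=a\xi,\quad \Pr(A=1\mid U)=\frac{2+\xi}4,\quad W=(\lceil U/2\rceil,\xi_1),\quad Z=(\lfloor U/2\rfloor,\xi_2).
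$$
Given $U$, the signs $\xi_1,\xi_2,A$ are independent. Both $\xi_1$ and $\xi_2$ have conditional mean $\epsilon\xi$, except that $\xi_2=\xi$ when $U\in\{1,2J\}$.

Each proxy takes $2J$ values. Its transition matrix from $U$ is block diagonal with nonsingular blocks. Conditioning on $A$ only reweights $U$ by positive factors. Hence all completeness conditions hold and bounded bridges exist.

We have $V^*=1$ and $V(d_3^*)=0$. Moreover, $\mathbb E|\mathbb E(\xi\mid W)|=\epsilon$ and $\mathbb E|\mathbb E(\xi\mid Z)|\le\epsilon+1/J$. Thus
$$
V^*-V(d_{SC}^*)\ge1-\epsilon-1/J .
$$
Let $\pi$ be the first coordinate of $W$ minus that of $Z$, clipped to $[0,1]$. Almost surely the clipping is inactive and $\pi=\mathbb I(\xi=1)$. The equality case of Proposition 3.1 applies, with Lipschitz functions, and gives $\Gamma=1=V^*$.

**Example 2.** Let $U,G,G'$ be independent standard normal variables, let $A$ be an independent fair sign, and let $\sigma>0$. Set
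$$
W=U+\sigma G,\qquad Z=U+\sigma^2(2+A)G',\qquad Y(a)=a\operatorname{sign}(G).
$$
The bridges are $h_a=0$ and $q_a=2$. Assumption 2 follows from completeness of Gaussian location families. Regimes based on $Z$ have value zero. The best regime based on $W$ is $\operatorname{sign}(W)$, so $V(d_{SC}^*)\le\arctan\sigma\le\sigma$.

Put $D=W-Z$. In every compatible model, (1) gives
$$
\mathbb E\{ZY(a)\}=0,\qquad \mathbb E\{WY(a)\}=2\mathbb E(WI_aY)=a\sigma\mathbb E|G|.
$$
Given $A$, the variable $D$ is centered normal with standard deviation between $\sigma$ and $\sigma\sqrt{1+9\sigma^2}$. Therefore $\zeta_a=1-aY(a)\operatorname{sign}(D)\in[0,2]$ satisfies
$$
\mathbb E(|D|\zeta_a)=\mathbb E|D|-\sigma\mathbb E|G|\le4\sigma^3,\qquad 
\mathbb E\zeta_a\le2\Pr(|D|\le\sigma^2)+4\sigma\le6\sigma .
$$
The regime $\operatorname{sign}(D)$ has value at least $1-\sum_a\mathbb E\zeta_a$. Hence $\Gamma\ge1-12\sigma$. For small $\sigma$ this also exceeds $V^*=0$, because the oracle $d^*(L,U)$ does not see $W$.

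### S2 Technical Proofs

We use the following case of Sion's (1958) theorem. If $F$ is affine and continuous in each argument on a product $\mathcal C\times\mathcal D$ of convex sets, and $\mathcal C$ is compact, then $\min_{\mathcal C}\sup_{\mathcal D}F=\sup_{\mathcal D}\min_{\mathcal C}F$.

**Reduction to types.** With the weak topology, the space $\mathcal T$ of types and the space of distributions on $\mathcal T$ are compact and metrizable. The maps $\lambda\mapsto P_\lambda$ and $\lambda\mapsto\int b\,d\lambda$ are continuous. So is $\ell_\theta(\cdot,\pi)$ when $\pi$ is continuous. Thus
$$
\Lambda=\Big\{\lambda:P_\lambda=P^+,\ \int b\,d\lambda=0\Big\}
$$
is convex and compact.

Take $M\in\mathcal M$. Redraw $Y(1)$ and $Y(-1)$ independently from their conditional laws given $(U,L,W)$. By Assumption 1, this preserves the law of $(U,X,A,Y(a))$ for each $a$. It therefore preserves the observed law and all losses, and it makes $R$ and $S$ independent given $(U,L)$. Their conditional laws, together with $L$, form a random type. By (1), its distribution belongs to $\Lambda$, and it has the same losses as $M$.

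Conversely, take $\lambda\in\Lambda$ and let $U=\tau$. The equality $P_\lambda=P^+$ forces $H_a=h_a(W,L)$ and $Q=q_A(Z,L)$ almost surely. Thus (1) holds. Also $1=\mathbb E(I_aQ\mid U)\le B\Pr(A=a\mid U)$, which gives positivity. This is a compatible model with the same losses as $\lambda$. We may therefore replace $\mathcal M$ by $\Lambda$.

All $\lambda\in\Lambda$ give $X$ the same law, so
$$
\sup_{\lambda\in\Lambda}|\ell_\theta(\lambda,\pi)-\ell_\theta(\lambda,\pi')|\le2\mathbb E|\pi-\pi'|. \tag{7}
$$
Continuous ITRs are dense among all ITRs in $L_1(P)$. Consequently $\ell_\theta(\cdot,\pi)$ is continuous on $\Lambda$ for every measurable $\pi$, and the infimum defining $\rho_\theta$ may be restricted to continuous ITRs.

**Proof of Proposition 3.1.** Since $|Y(a)|\le1$, we have $\pi_aY(a)\ge s_aY(a)-|\pi_a-s_a|$. Apply this on $\{A=-a\}$ and collect terms to obtain
$$
\begin{aligned}
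\sum_a\pi_aY(a)-\psi\ge\sum_a\Big[&I_{-a}g_a\{Y(a)-H_a\}-(f_a+f_a')Y(a)(I_aQ-1)\\
&+f_a'Y(a)(I_{-a}Q-1)\Big].
\end{aligned}
$$
Under a type, each term on the right is a function of $R$ times a function of $S$, and one factor is a residual appearing in $b(\tau)$. If $K$ bounds $|g_a|,|f_a|,|f_a'|$, independence gives
$$
V_\tau(\pi)\ge\mathbb E_\tau\psi-3Kb(\tau). \tag{8}
$$
Integrate with respect to $\lambda\in\Lambda$. In the equality case, the pointwise inequality is an equality almost surely and its right side has mean zero. ∎

**Proof of Theorem 3.1.** (a) The ITRs form a convex, weak* compact subset of $L_\infty(P_X)$. For $\lambda\in\Lambda$, the loss is affine and weak* continuous in $\pi$. It is also affine and continuous in $\lambda$. Sion's theorem and compactness of both sets prove (a).

(b) Fix a continuous $\pi$ and let $\mathcal T_0=\{\tau:b(\tau)=0\}$. With $\psi$ ranging over continuous functions, Sion's theorem gives
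$$
\begin{aligned}
\min_{\lambda\in\Lambda}V_\lambda(\pi)
&=\min_{\lambda\text{ on }\mathcal T_0}\ \sup_\psi\Big\{V_\lambda(\pi)-\int\psi\,dP_\lambda+\mathbb E\psi\Big\}\\
&=\sup_\psi\Big[\mathbb E\psi+\min_{\tau\in\mathcal T_0}\{V_\tau(\pi)-\mathbb E_\tau\psi\}\Big].
\end{aligned}
$$
Adding a constant to $\psi$ does not change the bracket. The last expression is thus the supremum of $\mathbb E\psi$ subject to the inner minimum being nonnegative.

In that minimum, $\mu$ and $\nu$ range over compact convex sets, each defined by two moment equations. The objective is affine and continuous in each. We can replace a minimizing $\mu$, and then $\nu$, by an extreme point.

An extreme point has at most three atoms. Otherwise the space splits into four sets of positive mass. The normalization and the two moment equations then admit a nonzero perturbation of the weights on these sets, which can be both added and subtracted. This contradicts extremality. Taking the supremum over continuous $\pi$ and using (7) proves (b).

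(c) By (a), $\Gamma=\min_{M\in\mathcal M}\max_\pi V_M(\pi)$. By Proposition 3.1, $V_M(d_{SC}^*)=V(d_{SC}^*)$ throughout $\mathcal M$. Both claims follow. ∎

**Proof of Theorem 5.1.**

*Step 1: concentration.* Let $\tilde P$ be the law of one rounded observation. Cauchy–Schwarz gives $\mathbb E\|\hat P_n-\tilde P\|_1\le\sqrt{N/n}$. Changing one observation changes this norm by at most $2/n$. Also $V(\tilde d)=\mathbb Eh_{\tilde d(L)}$ by (1). McDiarmid's and Hoeffding's inequalities therefore give, with probability at least $1-3e^{-x}$,
$$
\|\hat P_n-\tilde P\|_1\le\sqrt{N/n}+\sqrt{2x/n},\qquad |\tilde V-V(\tilde d)|\le\eta+B\sqrt{2x/n}\le t. \tag{9}
$$
We work on this event.

*Step 2: validity.* Form the random type of the true model as above, but replace the bridges by their estimates and round all coordinates. The resulting observed law is $\tilde P$. By (1), the mean imbalance is at most $\eta+5/k$. Here rounding contributes $2/k$ for each outcome equation and $1/k$ for the two treatment equations together.

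Using fixed triangulations, write each $\mu$ and $\nu$ as a mixture of vertices of a sign polytope containing it. Draw the two vertices independently. This gives a distribution $\lambda_0$ on $\mathcal T_k$ with the same joint law of $(L,R,S)$. The mean imbalance is unchanged, since the absolute values in $b$ are linear on each polytope. The mean of $\max_a\mathbb E_\tau Y(a)$ does not decrease, by convexity.

By (5) and (9), $\lambda_0\in\hat\Lambda$. Rounding the outcomes changes each term of the loss by at most $1/k$. Hence
$$
\ell_\theta(\hat\pi^{(\theta)})\le\ell_\theta(\lambda_0,\hat\pi^{(\theta)})+2/k\le\hat\rho_\theta .
$$

*Step 3: convergence.* Let $d_{BL}$ be the distance between laws defined by test functions that are bounded by one and 1-Lipschitz in the maximum norm. Define the nonrandom compact sets
$$
\Lambda(t)=\Big\{\lambda\text{ on }\mathcal T:\int b\,d\lambda\le t,\ d_{BL}(P_\lambda,P^+)\le3t\Big\}.
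$$
For $\lambda\in\hat\Lambda$ we have $\|P_\lambda-\tilde P\|_1\le2t$. Moreover $d_{BL}(\tilde P,P^+)\le\eta+1/k\le t$. Thus $\hat\Lambda\subset\Lambda(t)$. Restricting a continuous ITR to the grid does not change its loss on $\hat\Lambda$, so
$$
\hat\rho_\theta\le\inf_{\pi\text{ continuous}}\ \max_{\lambda\in\Lambda(t)}\ell_\theta(\lambda,\pi)+2/k. \tag{10}
$$
Define $\omega(t)$ as the larger, over $\theta=0,1$, of the infimum in (10) minus $\rho_\theta$. It is nonnegative because $\Lambda\subset\Lambda(t)$.

As $t\downarrow0$, the compact sets $\Lambda(t)$ decrease to $\Lambda$. For each continuous $\pi$, the maximum in (10) therefore decreases to $\max_\Lambda\ell_\theta(\lambda,\pi)$. By (7), $\omega(t)\to0$. Since $2/k\le t$, this completes (b).

*Step 4: the final regime.* If $\hat\Gamma\ge\tilde V+t$, Step 2 and (9) give $V(\hat\pi)\ge\hat\Gamma\ge V(\tilde d)$. Otherwise $V(\hat\pi)=V(\tilde d)\ge\tilde V-t>\hat\Gamma-2t$. In both cases
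$$
V(\hat\pi)\ge\max\{V(\tilde d),\hat\Gamma-2t\}. \tag{11}
$$
Together with (b), this proves (a).

For (c), the score $\psi$ is bounded and Lipschitz in $O^+$. By (8), $V_\lambda(\pi)\ge\mathbb E\psi-C't$ for all $\lambda\in\Lambda(t)$, with $C'$ depending only on the stated constants. Now apply (10) with $\theta=0$, and then (11). ∎

**Proof of Theorem 5.2.** By Theorem 3.1(a), there is a compatible model $M^*$ with $\ell_\theta(M^*,\pi)\ge\rho_\theta$ for all $\pi$. Represent it with $U=\tau$, so that $L$ is a function of $U$ and $\Pr(A=a\mid U)\ge1/B$. We perturb this model to obtain all four completeness conditions.

*Step 1: construction.* Independently of $M^*$, let $T$ be uniform on the circle $\mathbb R/\mathbb Z$. Obtain $T_1,T_2$ by adding independent standard normal errors to $T$ modulo one. The error density $\kappa$ is positive, continuous and symmetric, and all its Fourier coefficients are nonzero. Convolution with $\kappa$ is therefore injective on $L_1$ and produces continuous functions.

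Put $r(T)=\delta/2$ on one half of the circle and $r(T)=\delta/4$ on the other. Given everything so far, let $C_1,C_2$ be independent Bernoulli variables with mean $r(T)$.

The cube containing $W$ has uncountably many disjoint Cantor sets in its interior, so one of them is null under $P$. By the Borel isomorphism theorem, there is a Borel injection $c_1$ of the space of $(U,T_1)$ into this set, with Borel range and inverse. Choose $c_2$ in the same way for $Z$. Define $M_\delta$ by $U'=(U,T)$ and
$$
W'=\begin{cases}c_1(U,T_1),&C_1=1,\\ W,&C_1=0,\end{cases}\qquad
Z'=\begin{cases}c_2(U,T_2),&C_2=1,\\ Z,&C_2=0,\end{cases}
$$
leaving $L,A,Y(1),Y(-1)$ unchanged. Given $U'$, the blocks $(W,Y(a),C_1,T_1)$ and $(Z,A,C_2,T_2)$ are independent. Thus Assumption 1 holds.

*Step 2: bridges.* Keep $h_a$ and $q_a$ outside the ranges of $c_1$ and $c_2$. On these ranges set
$$
h_a'\{c_1(u,s),l\}=\mathbb E\{Y(a)\mid U=u\},\qquad q_a'\{c_2(u,s),l\}=1/\Pr(A=a\mid U=u).
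$$
These functions are bounded by $B$. The equations (1) hold given $U'$ and either value of the relevant coin, and hence given $U'$. They imply the observed bridge equations. Thus Assumption 3 holds.

*Step 3: completeness.* Throughout this step, condition on $(A,L)=(a,l)$.

In $M^*$, the variable $U$ is complete for $W$. Indeed, $\mathbb E\{g(W)\mid U\}=0$ implies $\mathbb E\{g(W)\mid Z\}=0$ by conditional independence. Then $g=0$, because completeness of $Z$ for $W$ is a property of $P$. Similarly, $U$ is complete for $Z$.

Suppose $g$ is integrable and $\mathbb E\{g(U,T)\mid W'\}=0$. On the event $C_1=1$, the proxy $W'$ determines $(U,T_1)$. Hence $\kappa*\{r\,g(u,\cdot)\}=0$ for almost every $u$, so $g=0$. Thus $W'$ is complete for $U'$.

Conversely, suppose $g$ is integrable and $\mathbb E\{g(W')\mid U,T\}=0$. Put $g_1(u,s)=g\{c_1(u,s)\}$ and $m(u)=\mathbb E\{g(W)\mid U=u\}$. Both $g(W)$ and $g_1(U,T_1)$ are integrable, since $r$ is bounded away from zero and one. For almost every $u$,
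$$
\{\kappa*g_1(u,\cdot)\}(s)=-\{1/r(s)-1\}\,m(u)\quad\text{for almost every }s .
$$
The left side is continuous in $s$, while the right side has a jump unless $m(u)=0$. Therefore $m=0$ and $g_1=0$. Since $U$ is complete for $W$, also $g(W)=0$. Thus $U'$ is complete for $W'$.

The same arguments show that $Z'$ and $U'$ are complete for each other. Finally,
$$
\mathbb E\{g(W')\mid Z'\}=\mathbb E\big[\mathbb E\{g(W')\mid U'\}\mid Z'\big]
$$
is a composition of injective maps, and likewise with the proxies exchanged. Assumption 2 follows.

*Step 4: losses.* With probability at least $1-\delta$, both coins are zero and $O^+$ is unchanged. This gives the total variation bound, and shows that the value of any ITR changes by at most $2\delta$. The oracle value is unchanged because $T$ is independent of $M^*$. This proves (a).

For (b), the error of the given bridge estimates in $M_\delta$ is at most $\eta+6B\delta$, which is below $\bar\eta$ for small $\delta$. Validity of the procedure and part (a) give $\Pr_{M_\delta}(\check\rho\ge\rho_\theta-2\delta)\ge1-\gamma$. In the true model it follows that
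$$
\Pr(\check\rho\ge\rho_\theta-2\delta)\ge1-\gamma-n\delta .
$$
Let $\delta\downarrow0$. ∎

## References

Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. *JASA* 92.

Canay, I., Santos, A. and Shaikh, A. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.

Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.

Graham, E. and Rotnitzky, A. (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Kallus, N., Mao, X., Uehara, M. and Zhang, Z. (2021). Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029.

Kallus, N. and Zhou, A. (2018). Confounding-robust policy improvement. *NeurIPS*.

Liu, C. and Ghassami, A. (2026). Treatment policy design in the presence of measurement error. arXiv:2611.28372.

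Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Pu, H. and Zhang, B. (2021). Estimating optimal treatment rules with an instrumental variable: a partial identification learning approach. *JRSS B* 83.

Qi, Z., Miao, R. and Zhang, X. (2021). Proximal learning for individualized treatment regimes under unmeasured confounding. arXiv:2105.01187.

Qian, M. and Murphy, S. (2011). Performance guarantees for individualized treatment rules. *Annals of Statistics* 39.

Schott, C. (2026). Identifying interventional joint distributions via extended bridge functions. arXiv:2605.20007.

Shen, T. and Cui, Y. (2023). Optimal treatment regimes for proximal causal learning. *NeurIPS*; arXiv:2212.09494.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics* 8.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. (2012). Estimating individualized treatment rules using outcome weighted learning. *JASA* 107.
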